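# A Leave-Two-Out Proof of the Large Sample Theory for Causal Proportional Hazards Estimation with a Binary Instrumental Variable

Claude

*Autonomous unpublished manuscript*

**Abstract.** A binary instrumental variable identifies the hazard ratio among compliers even when treatment is confounded. Kianian, Kim, Fine and Peng estimate this ratio by inserting Abadie's weights into the partial likelihood, and their main result is that the estimator is strongly consistent and asymptotically normal. The weights are estimated and can be negative, so the usual martingale and concavity arguments do not apply to the sample criterion. Proofs for comparable estimators use weak convergence of processes or projections of U-statistics. We give a short proof of the full result that uses neither. Deleting two subjects moves the risk-set mean by $O(1/n)$ and makes their contributions to the remainder of the score exactly uncorrelated. One second-moment calculation then disposes of the remainder, with no expansion of the risk-set mean and no rate of convergence for it. The only probabilistic limit laws required are the strong law and the central limit theorem for i.i.d. vectors.

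*keywords*: Algorithmic stability; Complier hazard ratio; Cox proportional hazards model; Instrumental variable (IV); Signed weights.

## 1 Introduction

When subjects choose their own treatment, a comparison of the treated with the untreated mixes the effect of treatment with the reasons for the choice. An instrumental variable (IV), such as the assigned arm of a trial with noncompliance, separates the two for the subjects whose treatment follows the instrument (Angrist et al., 1996). These compliers cannot be recognized individually, but Abadie (2003) showed that their moments are weighted moments of the observed data. Kianian et al. (2019), hereafter KKFP, carried this weighting over to proportional hazards regression. Their Theorems 1 and 2 state that the resulting estimator is strongly consistent and asymptotically normal. We refer throughout to the arXiv version of their paper.

The main difficulty is that the weighted score is not a sum of independent terms. Every term contains the risk-set mean of the covariates, which depends on the whole sample. One must show that replacing this mean by its limit changes the average score by $o_p(n^{-1/2})$. For the ordinary Cox model, Andersen and Gill (1982) used martingale theory, and Hjort and Pollard (1993) shortened the argument by exploiting concavity. Here the model holds only in a latent subgroup, so the weighted residuals need not be martingales, and negative weights destroy concavity. KKFP bound the error by the supremum of its integrand times the total mass of the residual process. That process is a signed measure, so this step needs a further argument.

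Several such arguments are available for related estimators. Lin and Wei (1989) and Binder (1992) gave the linear representation of the score for misspecified and for weighted Cox regression. Lin et al. (2000) handled residuals that are not martingales through a functional central limit theorem and an almost sure representation. Breslow and Wellner (2007, 2008) and Nan and Wellner (2013) used Donsker classes and Z-theorems with nuisance parameters. The most elementary treatments we know expand the score and project the resulting multiple sums. Hait (2026), whose event weights can be negative, controls the expansion by uniform root-$n$ rates for the risk-set sums and then projects a double sum. Zhuang et al. (2026), whose weights are estimated, use U-statistic theory with a kernel of order three.

In this work, we bound the second moment of the remainder as it stands, by deleting two subjects. The device comes from the study of stable learning rules (Rogers and Wagner, 1978; Devroye and Wagner, 1979; Bousquet and Elisseeff, 2002). Chernozhukov et al. (2020) and Chen et al. (2022) used it to avoid sample splitting in semiparametric estimation, and their arguments are the closest to ours. Our contribution is to observe that the weighted Cox score needs only its crudest form. The score stays exactly unbiased when the risk-set mean is replaced by any bounded nonrandom function, so there is no bias to control, and convergence without a rate is enough. The uniform rates, the expansion of the ratio and the projections are all replaced by the single inequality (16). The same unbiasedness removes one of the two terms by which KKFP account for estimating the weights. None of the results cited above is used in the proof.

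Section 2 describes the setting and states the two theorems, and Section 3 contains some remarks. Appendix A derives the two identities satisfied by the weights. The theorems are proved in Appendix B.

## 2 Weighted Partial Likelihood Estimation for Compliers

### 2.1 Potential Outcomes Framework

Let $V$ be a binary instrument and $X$ a vector of covariates. Write $D_v\in\{0,1\}$ for the treatment taken when $V=v$, and $T_{vd}$ for the survival time when $V=v$ and the treatment is $d$. The realized values are $D=D_V$ and $T=T_{VD}$. A subject is a *complier* if $D_1>D_0$, an *always-taker* if $D_1=D_0=1$, and a *never-taker* if $D_1=D_0=0$. The instrument satisfies the conditions of Abadie (2003).

**Assumptions (A1)–(A4).**

- (A1) $(T_{00},T_{01},T_{10},T_{11},D_0,D_1)\perp V\mid X$.
- (A2) $T_{0d}=T_{1d}$ almost surely for $d=0,1$. The common value is denoted by $T_d$.
- (A3) $0<\Pr(V=1\mid X)<1$ and $\Pr(D_1=1\mid X)>\Pr(D_0=1\mid X)$.
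- (A4) $D_1\ge D_0$ almost surely.

In particular $p=\Pr(D_1>D_0)$ is positive. We write $E_c$ and $\Pr_c$ for expectation and probability given $D_1>D_0$.

### 2.2 Model Formulation

Put $Z=(D,X^T)^T$. Among compliers, the hazard of $T$ given $Z$ is
$$
h_0(t)\exp(\beta_0^TZ), \tag{1}
$$
with $h_0$ unknown. The first coordinate of $\beta_0$ is the causal log hazard ratio. No model is imposed on the other subjects.

### 2.3 Estimation

With censoring time $C$, let $W=\min(T,C)$ and $\delta=I(T\le C)$. The data are i.i.d. copies $O_1,\dots,O_n$ of $O=(W,\delta,D,X,V)$. Censoring is independent of the instrument and of survival in the following sense.

- (A5) Assumption (A1) holds with $C$ included among the potential outcomes.
- (A6) Among compliers, $C\perp T\mid Z$.

KKFP word these conditions more briefly. We have written them in the form that yields the two facts from which they start: Abadie's identity for censored data, and the centering of the Cox residuals among compliers. Our proofs use (A5)–(A6) only through those two facts, (7) and (8) below. Appendix A shows that merely pairwise independence of $C$ and $V$ would not suffice.

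Throughout, $t$ ranges over the follow-up period, an interval starting at $0$ that contains $W$ almost surely. All integrals and suprema in $t$ are taken over this interval. Let $Y(t)=I(W\ge t)$, $N(t)=\delta I(W\le t)$ and
$$
dM_\beta(t)=dN(t)-Y(t)e^{\beta^TZ}h_0(t)\,dt,\qquad M=M_{\beta_0}.
$$

The instrument follows the logistic model $\Pr(V=1\mid X)=\psi(\alpha_0,X)$, where $\psi(\alpha,X)=[1+\exp\{-(1,X^T)\alpha\}]^{-1}$. Define
$$
\kappa_\alpha=1-\frac{D(1-V)}{1-\psi(\alpha,X)}-\frac{(1-D)V}{\psi(\alpha,X)}. \tag{2}
$$
Abadie's weight is $\kappa=\kappa_{\alpha_0}$. It is estimated by $\hat\kappa=\kappa_{\hat\alpha}$, where $\hat\alpha$ is, for example, the maximum likelihood estimator.

For a vector $z$, let $z^{\otimes0}=1$, $z^{\otimes1}=z$ and $z^{\otimes2}=zz^T$, and put $\hat S^{(j)}(\beta,t)=\sum_l\hat\kappa_lY_l(t)Z_l^{\otimes j}e^{\beta^TZ_l}$. KKFP define their estimator as a root of
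$$
U_{n,\hat\kappa}(\beta)=n^{-1/2}\sum_{i=1}^n\hat\kappa_i\delta_i\left\{Z_i-\frac{\hat S^{(1)}(\beta,W_i)}{\hat S^{(0)}(\beta,W_i)}\right\}, \tag{3}
$$
and they compute it by maximizing
$$
\bar C_{n,\hat\kappa}(\beta)=n^{-1}\sum_{i=1}^n\hat\kappa_i\delta_i\left[\beta^TZ_i-\log\max\{\hat S^{(0)}(\beta,W_i),\nu\}\right] \tag{4}
$$
for a fixed $\nu>0$. We cover both definitions and assume no uniqueness. Thus $\hat\beta$ is any estimator in the parameter space $\mathcal B$ that, almost surely for all large $n$, is a root of (3) or a maximizer of (4) over $\mathcal B$.

### 2.4 Large Sample Results

Define $s_c^{(j)}(\beta,t)=E_c\{Y(t)Z^{\otimes j}e^{\beta^TZ}\}$, $e_0(t)=s_c^{(1)}(\beta_0,t)/s_c^{(0)}(\beta_0,t)$, and
$$
\Sigma_0=\int\left\{s_c^{(2)}(\beta_0,t)-e_0(t)^{\otimes2}s_c^{(0)}(\beta_0,t)\right\}h_0(t)\,dt,
$$
$$
m=\int\{Z-e_0(t)\}\,dM(t),\qquad G=E\left(m\,\frac{\partial\kappa_\alpha}{\partial\alpha^T}\Big|_{\alpha=\alpha_0}\right).
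$$
The regularity conditions are those of KKFP.

(C1): $\mathcal B$ is compact and contains $\beta_0$.

(C2): $Z$ and $\kappa$ are bounded.

(C3): $\inf_{\beta\in\mathcal B,\,t}s_c^{(0)}(\beta,t)>0$.

(C4): $\Sigma_0$ is positive definite.

(C5): $\hat\alpha\to\alpha_0$ almost surely.

(C6): $n^{1/2}(\hat\alpha-\alpha_0)=n^{-1/2}\sum_iI_\alpha(O_i)+o_p(1)$ for an influence function $I_\alpha$, that is, a square integrable function with mean zero.

KKFP ask for an almost sure remainder in (C6), which we do not need.

**Theorem 1.** (Consistency) *If (C1)–(C5) hold, then $\hat\beta\to\beta_0$ almost surely.*

**Theorem 2.** (Asymptotic normality) *If (C1)–(C6) hold and $\hat\beta$ is a root of (3), then*
$$
n^{1/2}(\hat\beta-\beta_0)=(p\Sigma_0)^{-1}n^{-1/2}\sum_{i=1}^n\{\kappa_im_i+GI_\alpha(O_i)\}+o_p(1). \tag{5}
$$
*Consequently $n^{1/2}(\hat\beta-\beta_0)\to_dN(0,\Omega)$, where*
$$
\Omega=(p\Sigma_0)^{-1}E\left[\{\kappa m+GI_\alpha(O)\}^{\otimes2}\right](p\Sigma_0)^{-1}. \tag{6}
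$$
*If $\beta_0$ is interior to $\mathcal B$, then a maximizer of (4) is almost surely a root for all large $n$, and the same conclusions hold for it.*

The proofs are in Appendix B.

### 2.5 The Asymptotic Variance

The matrix (6) is the variance given by KKFP. In their notation it is the second moment of
$$
\varphi_n(\beta_0)^{-1}\{a+I_{A,(I)}-I_{A,(II)}\},
$$
where $a=\kappa m$ and $I_{A,(I)}=GI_\alpha$. The weighted sample information $\varphi_n(\beta_0)$ stands for its limit, which is $p\Sigma_0$ by (11) and (13). The term $I_{A,(II)}$ has a factor $E\{\kappa\int f\,dM\}$ with $f$ bounded and nonrandom. By (9) it is zero, so it need not be estimated.

## 3 Concluding Remarks

The proof uses two properties of the weights. They satisfy (7) at the true parameter, and they are bounded, together with their first three derivatives, near that parameter. It therefore also applies to the projected weight $\kappa_v=E(\kappa\mid W,\delta,Z)$ of KKFP, which inherits (7) from $\kappa$. For this, $\kappa_v$ must be fitted in a correctly specified parametric family with the same smoothness, by an estimator satisfying (C5)–(C6). Weights that are fitted nonparametrically or truncated at fixed levels lie outside the two theorems of KKFP, and we make no claim about them.

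## Appendix A: Justifications for $\kappa$

We first rederive the identity of Abadie (2003). A complier has $D=V$, and hence $\kappa=1$. An always-taker has $\kappa=1-(1-V)/\Pr(V=0\mid X)$, and a never-taker has $\kappa=1-V/\Pr(V=1\mid X)$. In these last two groups $(W,\delta,Z)$ is a function of $(T_0,T_1,D_0,D_1,C,X)$, and by (A5) the conditional mean of $\kappa$ given that vector is zero. There are no other groups, by (A4). Therefore, for integrable $g$,
$$
E\{\kappa\,g(W,\delta,Z)\}=p\,E_c\{g(W,\delta,Z)\}. \tag{7}
$$

Given $Z$, the survival time of a complier has density $h_0(t)e^{\beta_0^TZ}\Pr_c(T\ge t\mid Z)$. By (A6), an event at time $t$ is observed with probability $\Pr_c(C\ge t\mid Z)$, and the product of these two conditional probabilities is $E_c\{Y(t)\mid Z\}$. Thus, for every bounded measurable nonrandom function $f$,
$$
E_c\int f(t,Z)\,dN(t)=E_c\int f(t,Z)Y(t)e^{\beta_0^TZ}h_0(t)\,dt. \tag{8}
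$$
The choice $f=1$ gives $\int s_c^{(0)}(\beta_0,t)h_0(t)\,dt\le1$, so $\int h_0(t)\,dt<\infty$ under (C3). With (C2), it follows that the total variation of $\kappa M$ is bounded by a constant. Combining (7) and (8), we obtain
$$
E\left\{\kappa\int f(t,Z)\,dM(t)\right\}=0. \tag{9}
$$

*Remark on (A5).* The pairwise conditions $C\perp V\mid X$ and $C\perp T\mid(V,D,X)$ would not give consistency. Take no covariates, a fair coin $V$, and three equally likely compliance groups. Let $T_0=T_1$ be exponential, with rate $2$ for always-takers and rate $1$ otherwise, so that $\beta_0=0$. Let $C=I(D=V)$. Both pairwise conditions hold, since $\Pr(C=1\mid V)=2/3$ and $C$ is a function of $(V,D)$. Only subjects with $D=V$ remain at risk after time $0$, and they have $\hat\kappa=1$. Hence (3) is the ordinary Cox score for an untreated group with hazard $1$ and a treated group with hazard greater than $1$, and its root does not tend to $0$.

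## Appendix B: Proofs of Theorem 1 and Theorem 2

Write $\theta=(\alpha,\beta)$, $\theta_0=(\alpha_0,\beta_0)$ and $r_\theta=\kappa_\alpha e^{\beta^TZ}$, and let $\mathbb P_n$ denote the sample average. Define
$$
S_n(\theta,t)=\mathbb P_n\{r_\theta Y(t)\},\qquad L_n(\theta)=\mathbb P_n\left[\kappa_\alpha\delta\{\beta^TZ-\log S_n(\theta,W)\}\right].
$$
The risk-set mean is $e_n=\partial_\beta S_n/S_n$ and the score is $Q_n=\partial_\beta L_n$. Let $s$, $L$, $e$ and $Q$ be the same quantities with $E$ in place of $\mathbb P_n$ throughout. By (7), $s(\alpha_0,\beta,t)=p\,s_c^{(0)}(\beta,t)$ and $e(\theta_0,t)=e_0(t)$.

By (C2) and the logistic form of $\psi$, the functions $\kappa_\alpha$ and $r_\theta$ and their first three derivatives are uniformly bounded on bounded sets of $\theta$. Fix a closed ball with $\mathcal B$ in its interior. Condition (C3) extends to this ball, because $e^{(\beta-\beta_0)^TZ}$ is bounded away from zero on it. Let $\Theta$ be the product of a small closed ball about $\alpha_0$ with this ball, chosen so that $s(\theta,t)\ge2\epsilon$ for some $\epsilon>0$, all $\theta\in\Theta$ and all $t$.

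*Convergence of the criterion.* If $g_\theta(O)$ is bounded and Lipschitz in $\theta$, uniformly in $O$, then
$$
\sup_{\theta\in\Theta,\,t}\left|(\mathbb P_n-E)\{g_\theta Y(t)\}\right|\to0\quad\text{a.s.} \tag{10}
$$
This is the classical Glivenko–Cantelli argument. A finite net reduces the claim to a single $\theta$, and taking positive and negative parts reduces it to $g\ge0$. Both the sample average and its mean are then monotone in $t$. It therefore suffices to apply the strong law to $gI(W\ge t)$ and $gI(W>t)$ at finitely many quantiles of the measure $E\{gI(W\in\cdot)\}$.

Apply (10) to $r_\theta$ and its first two derivatives. Almost surely, $S_n\ge\epsilon$ for all large $n$, and replacing $S_n$ by $s$ changes $L_n$ and its first two derivatives by $o(1)$, uniformly on $\Theta$. After this replacement they are i.i.d. averages, to which (10) applies with $t=0$. Thus, almost surely and uniformly in all arguments,
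$$
e_n\to e,\qquad L_n\to L,\qquad Q_n\to Q,\qquad \partial_\theta Q_n\to\partial_\theta Q, \tag{11}
$$
and the limits are continuous in $\theta$.

*The limiting score.* By definition, $\mathbb P_n[r_\theta Y(t)\{Z-e_n(\theta,t)\}]=0$ for each $t$, and the same holds with $E$ and $e$. We may therefore replace $dN$ by $dM_\beta$ in both scores:
$$
Q_n(\theta)=\mathbb P_n\left[\kappa_\alpha\int\{Z-e_n(\theta,t)\}\,dM_\beta(t)\right],\qquad
Q(\theta)=E\left[\kappa_\alpha\int\{Z-e(\theta,t)\}\,dM_\beta(t)\right]. \tag{12}
$$
By (9), $Q(\theta_0)=0$. We can differentiate $Q$ under the integrals, since the derivatives are bounded and $\int h_0<\infty$. At $\theta_0$ the term containing $\partial_\theta e$ vanishes, again by (9). What remains is, using (7),
$$
\partial_\alpha Q(\theta_0)=G,\qquad
\partial_\beta Q(\theta_0)=-\int E\left[r_{\theta_0}Y(t)\{Z-e_0(t)\}Z^T\right]h_0(t)\,dt=-p\Sigma_0. \tag{13}
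$$

*Proof of Theorem 1*: By (7),
$$
L(\alpha_0,\beta)=p\,E_c\left(\delta\left[\beta^TZ-\log\{p\,s_c^{(0)}(\beta,W)\}\right]\right).
$$
This function is concave in $\beta$, because $\log s_c^{(0)}(\cdot,t)$ is convex by Hölder's inequality. At $\beta_0$ its gradient is zero, and its Hessian is negative definite by (13) and (C4). Its derivative along any ray from $\beta_0$ is therefore strictly negative away from $\beta_0$. Hence $\beta_0$ is its only stationary point and its only maximizer.

Work on the event of probability one on which (11) holds, $S_n\ge\epsilon$ eventually, and $\hat\alpha\to\alpha_0$. For large $n$ we have $\hat S^{(0)}(\beta,t)=nS_n(\hat\alpha,\beta,t)\ge n\epsilon>\nu$, so that
$$
U_{n,\hat\kappa}(\beta)=n^{1/2}Q_n(\hat\alpha,\beta),\qquad
\bar C_{n,\hat\kappa}(\beta)=L_n(\hat\alpha,\beta)-\mathbb P_n(\hat\kappa\delta)\log n. \tag{14}
$$
By (11), every limit point $\beta^*$ of $\hat\beta$ satisfies either $Q(\alpha_0,\beta^*)=0$ or $L(\alpha_0,\beta^*)\ge L(\alpha_0,\beta_0)$. In both cases $\beta^*=\beta_0$. Since $\mathcal B$ is compact, $\hat\beta\to\beta_0$. ∎

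*Proof of Theorem 2*: We first show that
$$
n^{1/2}Q_n(\theta_0)=n^{-1/2}\sum_{i=1}^n\kappa_im_i+o_p(1). \tag{15}
$$
With $r_i=\kappa_ie^{\beta_0^TZ_i}$, put
$$
f_n(t)=\frac{n^{-1}\sum_{l=1}^nr_lY_l(t)Z_l}{\max\{\epsilon,\;n^{-1}\sum_{l=1}^nr_lY_l(t)\}}-e_0(t),\qquad \xi_i=\kappa_i\int f_n(t)\,dM_i(t).
$$
Almost surely, $f_n=e_n(\theta_0,\cdot)-e_0$ for all large $n$. By (12), the remainder in (15) is then $-n^{-1/2}\sum_i\xi_i$. Moreover, $\Delta_n=\sup_t\|f_n(t)\|$ is bounded by a constant, and it tends to zero almost surely by (11).

Define $f_n^*$ by deleting the terms $l=1,2$ from both sums in $f_n$, and let $\xi_i^*=\kappa_i\int f_n^*\,dM_i$. The summands are bounded, the map $(x,y)\mapsto x/\max(\epsilon,y)$ is Lipschitz on bounded sets, and $\kappa_iM_i$ has bounded total variation. So there is a constant $K$ such that
$$
\|\xi_i\|\le K\Delta_n,\qquad\|\xi_i-\xi_i^*\|\le K/n.
$$
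Given $O_3,\dots,O_n$, the function $f_n^*$ is nonrandom. The vectors $\xi_1^*$ and $\xi_2^*$ are then independent, and they have mean zero by (9). Hence $E(\xi_1^{*T}\xi_2^*)=0$. Since $\xi_1,\dots,\xi_n$ are exchangeable,
$$
E\Big\|n^{-1/2}\sum_{i=1}^n\xi_i\Big\|^2
=E\|\xi_1\|^2+(n-1)E\left(\xi_1^T\xi_2-\xi_1^{*T}\xi_2^*\right)
\le K^2E\left(\Delta_n^2+2\Delta_n+n^{-1}\right). \tag{16}
$$
The right side tends to zero by bounded convergence, which proves (15).

Now $\hat\theta=(\hat\alpha,\hat\beta)\to\theta_0$ almost surely, by (C5) and Theorem 1. Integrate $\partial_\theta Q_n$ along the segment from $\theta_0$ to $\hat\theta$. By (11), (13) and (14), almost surely,
$$
0=Q_n(\hat\theta)=Q_n(\theta_0)+\{G+o(1)\}(\hat\alpha-\alpha_0)-\{p\Sigma_0+o(1)\}(\hat\beta-\beta_0).
$$
The last matrix is eventually invertible by (C4). Solving for $\hat\beta-\beta_0$ and substituting (15) and (C6) gives (5). The summands in (5) are i.i.d. and square integrable, and they have mean zero by (9) and (C6). The central limit theorem gives the limit $N(0,\Omega)$.

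Finally, if $\beta_0$ is interior to $\mathcal B$, then by Theorem 1 a maximizer of (4) is eventually interior as well. By (14) it is then a root of (3). ∎
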